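# Exponential Adaptive Tracking up to a Rearrangement of Time Under Semi-PE Condition With an Arbitrarily Moving Nullspace

Claude

*Autonomous unpublished manuscript*

**Abstract**—State-feedback model reference adaptive control is considered for a plant with known $(A,B)$ and matched uncertainty, whose $p$ parameters per input vary arbitrarily in a known ball. When the nullspace of the regressor moves, no controller of bounded gain ensures a uniform decay rate of the tracking error. We show that the exponential decay can be retained up to a rearrangement of time. A single controller is constructed with the following properties along every trajectory with a bounded regressor. 1) Without any excitation, each parameter change costs at most one exponential transient, whose pieces may be scattered in time. 2) Under semi-persistent excitation (s-PE) of the integrated regressor with rank deficiency $k\ge1$ and an arbitrarily moving nullspace, the time constant is $O(k)$ sampling periods, although $k$ is unknown. 3) On every horizon, the gain from the total variation of the parameters to the accumulated error is $O(\sqrt p)$, and the gain from perturbations does not depend on $p$. No controller of bounded gain improves these orders in $k$ and $p$. The controller uses a countable bank of predictors and growing memory, so the result determines what is achievable and is not a real-time algorithm.

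## I. Introduction

**Place of the Problem in Adaptive Control.** Exponential stability of an adaptive system is valued for its consequences. A parameter jump causes one short transient, slow drift causes a proportionally small error, and noise has a finite gain. For the classical adaptive laws, exponential stability is equivalent to persistent excitation (PE) of the regressor [2], which a given reference seldom provides.

**Preview and Background.** Concurrent learning [3] replaces PE with rich recorded data, and regulation-triggered least squares [4] needs no excitation. Both rely on constant parameters. Projection-based designs give linear-like bounds for discrete-time linear plants [5].

Another approach requires excitation of only a part of the parameter space. Marino and Tomei [6] obtained exponential convergence when the rank of the excitation is constant. A fixed excited subspace is also used in recent work on directional forgetting [7]. Glushchenko and Lastochkin [1], whose paper is our starting point, allowed the rank and the nullspace to switch finitely many times.

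Related bounds are known in online learning.

- For a constant target in $\mathbb R^p$, the eluder argument [8] bounds the number of prediction errors above $\varepsilon$ by $O(p\ln(1/\varepsilon))$.
- For a constant target, an expected accumulated error $O(\sqrt p)$ is achievable even from one-bit observations [9]; see also [10].
- For a moving target, Sellke's functional Steiner point [11] gives a horizon-free bound in terms of the path length, with a factor of order $p$. It has been extended to low-dimensional requests [12] and applied to the stabilization of time-varying plants [13].

**Motivation.** The s-PE condition restricts the eigenvalues of a Gramian and says nothing about its eigenvectors. The nullspace may rotate, or switch forever, while the parameters change. Which part of exponential stability survives in this situation without high gain? What does the rank of the excitation contribute?

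Ordinary decay cannot survive uniformly, since an error in an unexcited direction may be exposed arbitrarily late. We therefore measure how long the tracking error stays above each level.

**Contribution and organization of the paper.** For the plant of [1], a known parameter bound and a bounded regressor, one controller is shown to have properties C1 and C2.

- **C1.** Without excitation, a parameter change of size $\Delta$ keeps the error above a level of order $\varepsilon$ for $O(p\ln(1+\Delta/(\varepsilon\sqrt p)))$ sampling periods. The bound is additive over any number of changes, tolerates perturbations, and holds for all $\varepsilon\in(0,1]$ at once. It yields a horizon-free gain $O(\sqrt p)$ from parameter variation to accumulated error.
- **C2.** Under s-PE of the integrated regressor, the coefficient of the logarithm falls from $p$ to the rank deficiency $k$. The nullspace is unrestricted, and no rank detection is used.
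- **C3.** Lower bounds for all controllers of bounded gain match C2, and match C1 for $\varepsilon$ below a constant multiple of $p^{-1/2}$. The gain $\sqrt p$ is necessary even for a PE regressor.

To our knowledge, these bounds are new for moving parameters, even in the underlying regression problem.

Section II introduces that regression problem, and Section III states the control goal. Section IV contains the controller and the theorems. Section V gives examples, and Section VI concludes. The proofs are collected in the Appendix.

**Notation and Definitions.** Vector norms are Euclidean, and the norm of a parameter matrix is the largest norm of its columns. The closed unit ball of $\mathbb R^p$ is $\mathbb B$, and $\mathbf b_1,\dots,\mathbf b_p$ is the standard basis. We write $s_+=\max\{s,0\}$ and $\#$ for cardinality. The class $\mathcal F$ consists of all 1-Lipschitz functions $f:\mathbb R^p\to\mathbb R$ with $f(0)=0$.

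**Definition 1.** A signal $\varphi(t)\in\mathbb R^p$ is s-PE with rank deficiency at most $k$, written $\varphi\in\text{s-PE}(k)$, if there are $T,\alpha>0$ such that, for every $t\ge0$, the matrix
$$\int_t^{t+T}\varphi(s)\varphi^{\rm T}(s)\,ds\tag{1}$$
has at least $p-k$ eigenvalues not less than $\alpha$. The case $k=0$ is PE.

**Definition 2.** The decreasing rearrangement of a bounded sequence $E_1,E_2,\ldots\ge0$ is
$$E_i^*=\inf\{s\ge0:\#\{j\ge1:E_j>s\}<i\},\qquad i\ge1 .$$

## II. Preliminaries

In [1] the estimate follows an *indistinguishable parameter*, namely $\theta$ with its nullspace component removed. This target jumps when the nullspace changes. Consequently, the constant in the proof of [1, Theorem 2] grows exponentially with the time of the last switch.

We predict the value of the uncertainty instead. Time is divided into windows $I_j=[t_j,t_{j+1}]$, where $t_j=jh$ and $h>0$ is arbitrary but fixed. At $t_j$ a function $f_j\in\mathcal F$ is chosen. Continuous signals $\varphi(t)\in\mathbb R^p$ and $z(t)\in\mathbb R$ are then observed on $I_j$. The loss of a function $f$ is
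$$\ell_j(f)=\max_{t\in I_j}|f(\varphi(t))-z(t)|.\tag{2}$$
A vector $\vartheta\in\mathbb B$ is identified with the function $\varphi\mapsto\vartheta^{\rm T}\varphi$.

Two elementary facts are used.

**I. Medians.** Let $\operatorname{med}X=\min\{s:\Pr(X\le s)\ge1/2\}$. Both events $X\le\operatorname{med}X$ and $X\ge\operatorname{med}X$ have probability at least $1/2$. If $|X-Y|\le s$, then the medians differ by at most $s$. Hence a pointwise median of functions from $\mathcal F$ belongs to $\mathcal F$.

**II. Packing.** By comparison of volumes, a ball of radius $R$ in $\mathbb R^d$ contains at most
$$(1+2R/r)^d\tag{3}$$
points with mutual distances at least $r$. It can be covered by at most that many balls of radius $r$.

## III. Problem Statement

The plant of [1] is considered with varying parameters and a perturbation:
$$x(t)=x_0+\int_0^t\Big[Ax+B\big(u-\theta^{\rm T}(s)\Psi(x,s)\big)\Big]ds+w(t).\tag{4}$$

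The following assumptions are made.

- The state $x\in\mathbb R^n$ is measured. The pair $(A,B)$ is known and controllable, and $B\in\mathbb R^{n\times m}$ has a left inverse $B^\dagger$.
- The known regressor $\Psi(x,t)\in\mathbb R^p$ is measurable in $t$. On bounded sets of $x$, it is bounded and Lipschitz in $x$, uniformly in $t$.
- The unknown function $\theta(t)\in\mathbb R^{p\times m}$ is measurable and has a known bound. This bound is absorbed into $\Psi$, so that $\|\theta(t)\|\le1$.
- The unknown function $w$ is continuous, with $w(0)=0$.

A disturbance $d$ corresponds to $w=\int d$. Continuous measurement noise $\varsigma$ is also covered. The measured state $x$ then satisfies (4) with
$$w=\varsigma-\varsigma(0)+\int_0^t\big[d-A\varsigma+B\theta^{\rm T}(\Psi(x,s)-\Psi(x-\varsigma,s))\big]ds .$$

The reference model is $\dot x_{ref}=A_{ref}x_{ref}+BK_rz_{cmd}$, where $A_{ref}=A+BK_x$ is Hurwitz and $z_{cmd}$ is bounded. Let $A_{ref}^{\rm T}P+PA_{ref}=-Q<0$ and $e=x-x_{ref}$. On each window, define the sizes of the error, the perturbation and the parameter change:
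$$E_j=\max_{I_j}\|e(t)\|,\qquad \nu_j=\max_{I_j}\|w(t)-w(t_j)\|,\qquad \Delta_j=\sup_{I_j}\|\theta(t)-\theta(t_j)\|.\tag{5}$$
The last definition is used for $j\ge1$. We set $\Delta_0=1$, which counts the initial uncertainty as one change.

The goal is to ensure, for all horizons $J$ and all $\varepsilon\in(0,1]$,
$$\sum_{j\le J}\min\{E_j,\varepsilon\}\le C\Big[\varepsilon\sum_{j\le J}H(\Delta_j/\varepsilon)+c\sum_{j\le J}\min\{\nu_j,\varepsilon\}\Big],\tag{6}$$
$$\#\{j\le J:E_j>C\varepsilon\}\le C\Big[\sum_{j\le J}H(\Delta_j/\varepsilon)+c\,\#\{j\le J:\nu_j>\varepsilon\}\Big],\tag{7}$$
where $H$ is linear near zero and logarithmic at infinity. The principal choice is
$$H(s)=p\ln\big(1+s/\sqrt p\big).\tag{8}$$

Direct integration shows that $\varepsilon H(\Delta/\varepsilon)$ then equals, within a factor of two,
$$\int_0^\infty\min\big\{\Delta p^{-1/2}\exp(-s/p),\ \varepsilon\big\}\,ds .$$
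Thus (6) charges each parameter change with one exponential transient, at all error levels simultaneously.

## IV. Main Result

On each window the following signals are formed:
$$\begin{aligned}\varphi(t)&=\int_{t_j}^t\Psi\,ds,\\ z(t)&=\int_{t_j}^t(u+B^\dagger Ax)\,ds-B^\dagger\big(x(t)-x(t_j)\big)\\&=\int_{t_j}^t\theta^{\rm T}\Psi\,ds-B^\dagger\big(w(t)-w(t_j)\big).\end{aligned}\tag{9}$$
Each of the $m$ channels has its own predictor. In vector expressions, $f_j$ denotes the column of these predictors. The control law is
$$\begin{aligned}u&=K_xx+K_rz_{cmd}+u_{ad}+u_{nd}+u_{db},\\ u_{ad}&=\tfrac{d}{dt}f_j(\varphi(t)),\qquad u_{nd}=-\kappa\|\Psi\|^2B^{\rm T}P(e-e^\circ),\quad\kappa>0 .\end{aligned}\tag{10}$$
Here $u_{db}$ is the minimum-energy input that steers $\dot e^\circ=A_{ref}e^\circ+Bu_{db}$ from $e^\circ(t_j)=e(t_j)$ to $e^\circ(t_{j+1})=0$. The term $u_{nd}$ is the nonlinear damping of [1], [14], applied to the deviation from this planned motion. Every component of $u_{ad}$ exists almost everywhere and is at most $\|\Psi\|$ in magnitude.

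From now on, $M$ is a bound on $\|\Psi\|$ along the trajectory, and $\mu=\max\{1,hM\}$. The letter $C$ denotes constants that depend only on $A,B,K_x,P,\kappa,h,M$. In particular, they do not depend on $p$.

**Proposition 1.** *For any causal choice of the predictors in $\mathcal F$, the following statements hold.*

*1) The closed loop has a unique maximal solution. Suppose that $w$ is Lipschitz, or that $\Psi$ is globally bounded and $\sup_j\nu_j<\infty$. Then the solution is global, and $x,u,\Psi$ have bounds independent of $\theta(\cdot)$ and of the predictors.*

*2) Let $\|\Psi\|\le M$, and let $\bar\ell_j$ be the largest loss $\ell_j(f_j)$ over the channels. Then*
$$E_j\le C\max\{\bar\ell_j,\bar\ell_{j-1},\nu_j,\nu_{j-1}\},\qquad E_j\le C(1+\nu_j+\nu_{j-1})\tag{11}$$
*for $j\ge1$, and $E_0\le C(1+\|e(0)\|+\nu_0)$. For one channel, let $\theta_j$ be the corresponding column of $\theta(t_{j+1})$, and put $\theta_{-1}=0$. Then*
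$$\|\theta_j-\theta_{j-1}\|\le\Delta_j,\qquad \sigma_j:=\ell_j(\theta_j)\le C\max\{\Delta_j,\nu_j\}.\tag{12}$$

*3) Suppose that, as a function of time, $\Psi$ is bounded and uniformly Lipschitz between discontinuities separated by a positive dwell time. Then $\Psi\in\text{s-PE}(k)$ implies $\varphi\in\text{s-PE}(k)$.*

The predictor for one channel is now built in three steps. For given $\varepsilon$, write
$$\omega_\delta(s)=\begin{cases}\min\{s,\varepsilon\},&s>\delta,\\0,&s\le\delta.\end{cases}$$

**Step 1: median predictor.** Fix $\varepsilon$, $\delta$, a starting window $j_0$ and a center $\zeta\in\mathbb B$. Put $\eta_j=\big(4\sqrt p\max\{1,\max_{I_j}\|\varphi\|\}\big)^{-1}$. Define on $\mathbb B$
$$\begin{aligned}W_{j_0}(\vartheta)&=\|\vartheta-\zeta\|,\\ W_{j+1}(\vartheta)&=\inf_{\vartheta'\in\mathbb B}\big\{W_j(\vartheta')+\eta_j\omega_\delta(\ell_j(\vartheta'))+\|\vartheta-\vartheta'\|\big\}.\end{aligned}\tag{13}$$
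With $\xi$ uniformly distributed on $\mathbb B$, let
$$\vartheta_j(\xi)=\arg\min_{\vartheta\in\mathbb B}\{W_j(\vartheta)-\xi^{\rm T}\vartheta\},\qquad \hat f_j(\varphi)=\operatorname{med}\,\varphi^{\rm T}\vartheta_j(\xi).\tag{14}$$

The points $\vartheta_j(\xi)$ are perturbed leaders [15] of a work function. Their mean is the functional Steiner point of [11], and the potential in the next proof also comes from [11]. Using a directional median in place of the mean gives the factor $\sqrt p$ and admits the nonconvex loss $\omega_\delta$.

**Proposition 2.** *The function $\hat f_j$ is well defined and belongs to $\mathcal F$. If $\|\varphi\|\le\mu$, then for every $j_1\ge j_0$,*
$$\sum_{j=j_0}^{j_1}\omega_{2\delta}(\ell_j(\hat f_j))\le32\mu\sqrt p\Big(\|\theta_{j_0}-\zeta\|+\sum_{j=j_0+1}^{j_1}\Delta_j\Big)+8\mu\sum_{j=j_0}^{j_1}\omega_\delta(\sigma_j).\tag{15}$$

**Step 2: mixing over all scales.** Consider countably many experts $a$, each with a level $\varepsilon_a\in\{1,\frac12,\frac14,\dots\}$ and a prior $\pi_a>0$, where $\sum_a\pi_a\le1$. In each window an expert is either inactive or proposes $f_j^a\in\mathcal F$. At least one expert is active.

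Expert $a$ has weights $\pi_{a,s}$, $s\ge0$, initially equal to $2^{-s-1}\pi_a$. At scale $i\ge0$ it votes with the weight of index $s=(i+\log_2\varepsilon_a)_+$. Let $\bar f^{(i)}$ be the pointwise weighted median of the active proposals at scale $i$. Set
$$\begin{aligned}f^{(0)}&=\bar f^{(0)},\\ f^{(i)}&=\max\big\{f^{(i-1)}-3\cdot2^{-i},\ \min\{\bar f^{(i)},\ f^{(i-1)}+3\cdot2^{-i}\}\big\},\\ f_j&=\lim_{i\to\infty}f^{(i)}.\end{aligned}\tag{16}$$

After the window, an active expert is called *wrong* at scale $i$ if $\ell_j(f_j^a)>2^{-i}$. The scale *fails* if wrong experts carry at least half of its vote. Only the first failing scale, if there is one, is updated. The voting weights of its wrong experts are halved, and all its voting weights are then rescaled to their previous total.

This rule combines weighted majority [16], sleeping experts [17] and a comparison of scales in the spirit of Lepski [18].

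**Proposition 3.** *The function $f_j$ belongs to $\mathcal F$. For any expert $a$, with $\varepsilon=\varepsilon_a$, $\delta\in\{0,\varepsilon/2\}$ and $L_a=\ln(1/\pi_a)$,*
$$\sum\omega_{8\delta}(\ell_j(f_j))\le32\sum\omega_{2\delta}(\ell_j(f_j^a))+64\varepsilon(L_a+2).\tag{17}$$
*Both sums run over the windows $j\le J$ in which $a$ is active.*

**Step 3: the bank of experts.** An expert is a finite word
$$a=(l,\delta,S,\tau,N,\rho_1,\dots,\rho_N).$$
Here $l,N\in\mathbb N=\{1,2,\dots\}$, $\varepsilon=\varepsilon_a=2^{1-l}$, $\delta\in\{0,\varepsilon/2\}$, and $S,\tau,\rho_q\in\mathbb N\cup\{\infty\}$. Its prior is
$$\pi_a=\tfrac12\lambda(l)\lambda(S)\lambda(\tau)\lambda(N)\prod_{q=1}^N\lambda(\rho_q),\qquad \lambda(i)=\frac1{2i(i+1)},\quad\lambda(\infty)=\frac12 .\tag{18}$$
The values of $\lambda$ sum to one, so $\sum_a\pi_a\le1$.

The expert measures time by the losses of the mixed predictor (16):
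$$\beta_j=\omega_{8\delta}(\ell_j(f_j))/\varepsilon\in[0,1].$$
It divides the windows into consecutive *epochs*. An epoch ends as soon as its sum of $\beta_j$ reaches $S$. This clock is what removes the horizon from the bounds.

Put $r=\varepsilon\sqrt p$. Fix a maximal subset of $\mathbb B$ that contains $0$ and has mutual distances at least $r$, and call it the *net*. At the start of epoch $q\le N$, the expert acts as follows.

1. It lists the *candidates*. These are the net points $\zeta$ with $\ell_j(\zeta)\le\tau\varepsilon$ in all windows of epoch $q-1$. For $q=1$, all net points are candidates.
2. It orders the candidates by distance from the last center it used, initially $0$. Ties are broken by a fixed rule.
3. It starts the predictor (13), (14) at the $\rho_q$-th candidate and follows it throughout the epoch.

The expert is inactive if there is no such candidate, in particular if $\rho_q=\infty$. It is also inactive after epoch $N$. The experts with $S=\infty$ and $N=\rho_1=1$ are always active.

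The controller is now complete. It uses none of $M,k,T,\alpha$ and no bound on the perturbation.

**Theorem 1.** *Let the controller (9), (10) use the predictor of Steps 1–3. Along every trajectory with $\|\Psi\|\le M$, inequalities (6) and (7) hold for all $J$ and all $\varepsilon\in(0,1]$, with $c=1$ and $H$ given by (8). No excitation is required.*

The same controller exploits any semi-persistent excitation that is present.

**Theorem 2.** *Suppose, in addition, that $\varphi\in\text{s-PE}(k)$ with $1\le k\le p$. Then (6) and (7) also hold with*
$$H(s)=k\ln(1+s)+c\min\{1,s\}.\tag{19}$$
*The constant $C$ is independent of $p,k,T,\alpha$. The constant $c$ depends only on $p,T,\alpha$ and the quantities that determine $C$.*

**Corollary 1.** *Under the assumptions of Theorem 1, for every $J$,*
$$\sum_{j\le J}E_j\le C\Big[\|e(0)\|+\sqrt p\,\big(1+\operatorname{Var}_{[0,t_{J+1}]}\theta\big)+\sum_{j\le J}\nu_j\Big].\tag{20}$$
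*If $\theta$ is right-continuous and piecewise constant with $K$ jumps, and $\nu_j\le\bar\nu$ for all $j$, then*
$$E_i^*\le C\bar\nu+C\exp\Big(-\frac{i}{C(K+1)p}\Big).\tag{21}$$
*If also $\varphi\in\text{s-PE}(k)$ with $k\ge1$, then*
$$E_i^*\le C\bar\nu+c\exp\Big(-\frac{i}{C(K+1)k}\Big).\tag{22}$$

Lower bounds require a restriction on the gain, since arbitrarily strong feedback suppresses matched uncertainty without any adaptation. Consider the scalar plant with $A=0$, $B=1$, $x_0=0$, $x_{ref}=0$, $h=1$ and a regressor that depends only on time:
$$x=U+y,\qquad U=\int_0^tu\,ds,\qquad y=w-\int_0^t\theta^{\rm T}\Psi\,ds.\tag{23}$$
A controller is any deterministic causal map $x\mapsto U$ for which the closed-loop solution is unique and depends causally on $y$. It may know the whole regressor in advance. It has *gain $g$* if any two runs that coincide up to $t_j$ satisfy
$$\max_{I_j}|U-U'|\le g\max_{I_j}|x-x'|.$$
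Every sampled-data controller with period $h$ has gain $0$. The controller (10) has gain $|K_x|+\kappa M^2P$, regardless of $p$.

**Theorem 3.** *Fix $g\ge0$ and $\Lambda\ge1$, and put $R=\Lambda(1+g)+2$. For each statement below there is a regressor with $\|\Psi\|\le3$ such that the statement holds for every controller of gain $g$. In 1) and 2), $1\le k<p$ and $\varphi\in\text{s-PE}(k)$, with $T=1$ and $\alpha$ depending only on $p-k$.*

*1) Given any $J$, some constant $\theta$ and $w=0$ produce $E_J\ge1/(1+g)$.*

*2) Given $\varepsilon\in(0,1]$, some constant $\theta$ and a perturbation with $\nu_j\le\varepsilon$ produce*
$$\#\{j:E_j>\Lambda\varepsilon\}\ge k\big\lfloor\log_R\big(1/(\varepsilon\sqrt k)\big)\big\rfloor .$$

*3) Let $0<\Delta\le1$ and $0<\varepsilon\le1/(R\sqrt p)$. For arbitrarily large $K$, some piecewise-constant $\theta$ with at most $K$ jumps of size at most $\Delta$, and a perturbation with $\nu_j\le\varepsilon$, produce*
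$$\#\{j:E_j>\Lambda\varepsilon\}\ge\frac{K}{12R}\,p\ln\Big(1+\frac{\Delta}{\varepsilon\sqrt p}\Big).$$

*4) The regressor is PE, and for arbitrarily large $J$ some $\theta$ and $w=0$ produce*
$$\sum_{j\le J}E_j\ge\frac{J+1}{(1+g)\sqrt p}\ge\frac{\sqrt p\,(1+\operatorname{Var}\theta)}{2(1+g)} .$$

The Appendix contains the proofs of Propositions 1–3, Theorems 1–3 and Corollary 1.

Statement 1) shows that the rearrangement in (21), (22) cannot be omitted. Statements 2)–4) establish the optimality, up to constants, of the coefficient $k$ in (19), of the profile (8) in (7) over the stated range, and of the factor $\sqrt p$ in (20). In this sense, the rank deficiency is the best time constant compatible with a finite noise gain.

**Remark 1.** The bounds are cumulative from $t=0$ and do not say when the errors occur. In the ideal case of [1], with constant $\theta$ and $w=0$, ordinary convergence can be added by a batch least-squares start similar to [4]. Use the minimum-norm solution as long as one vector $\theta^\star\in\mathbb B$ fits all past data exactly. Start Steps 1–3 once this ceases to hold.

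During this phase the loss is at most $\mu\|(\Pi_{j+1}-\Pi_j)\theta^\star\|$, where $\Pi_j$ projects onto the span of the values of $\varphi$ in windows before $j$. These increments are orthogonal, so at most $p$ losses are nonzero and their sum is at most $\mu\sqrt p$. This cost, the one inconsistent window and the restart are absorbed by the term $j=0$ in (6), (7). Theorems 1 and 2 remain valid, and in the ideal case $e$ vanishes after a finite time by (11).

**Remark 2.** The bank is unnecessary for (20) alone. By Propositions 1 and 2, one median predictor with $\zeta=0$, $\delta=0$ and $\varepsilon=\infty$ suffices. Each $\vartheta_j(\xi)$ is then the solution of a convex program.

## V. Examples

The following cases are analytical; no simulation is reported.

**Case 1. Infinitely many switches.** Let $p=2$, and let $\Psi$ alternate between $\mathbf b_1$ and $\mathbf b_2$ with dwell times that are at least one and tend to infinity. This regressor is s-PE(1), but it is not PE and does not meet the finite-switch assumption of [1]. Estimate (22) holds with constants independent of the switching instants.

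**Case 2. Rotating nullspace.** Let $\Psi=(\cos\Omega t,\sin\Omega t)^{\rm T}$ with $0<\Omega\le1$. Consider the classical adaptive loop
$$\dot e=-e+\tilde\theta^{\rm T}\Psi,\qquad\dot{\tilde\theta}=-\gamma\Psi e,\qquad e(0)=0,\quad\tilde\theta(0)=\mathbf b_2 .$$
It converges exponentially for each $\Omega$ [2]. The quantity $(-\sin\Omega t,\cos\Omega t)\tilde\theta$ has derivative $-\Omega\tilde\theta^{\rm T}\Psi$ and goes from $1$ to $0$. Hence $\int_0^\infty e\,dt=1/\Omega$ for every $\gamma>0$. The bounds (20) and (22), in contrast, are uniform in $\Omega$.

**Case 3. Wing rock.** For the five-term regressor used in [1] and a bounded disturbance $d$, Proposition 1 supplies $M$. By (20), the long-run average of $E_j$ is at most $C(\sup\|\dot\theta\|+\sup\|d\|)$ for Lipschitz $\theta$. No excitation property of the closed-loop trajectory has to be checked.

## VI. Conclusion and Future Work

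For matched uncertainty with a known input matrix, a known parameter bound and a bounded regressor, exponential recovery from parameter changes is achievable without excitation, up to a rearrangement of time. Under s-PE with an arbitrarily moving nullspace, the optimal time constant at finite noise gain is proportional to the rank deficiency. The optimal gain from parameter variation to accumulated error is of order $\sqrt p$.

Unlike the law of [1], the controller has growing memory and does not produce a parameter estimate. We have not determined whether a finite-dimensional law can attain (6) and (7). Extensions to an unknown matrix $B$ and to output feedback are also left for future work.

## Appendix

***Proof of Proposition 1.*** On each window, the variables $x-Bf_j(\varphi)-w$ and $\varphi$ satisfy a differential equation whose right-hand side is measurable in time, locally bounded, and locally Lipschitz in these variables. This gives a unique maximal solution.

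Put $\tilde e=e-e^\circ$. On $I_j$ we have $\tilde e(t_j)=0$, $\tilde e(t_{j+1})=e(t_{j+1})$ and $\|e^\circ\|\le C\|e(t_j)\|$. Equations (4), (9) and (10) give
$$\begin{aligned}\tilde e(t)={}&\int_{t_j}^t\big(A_{ref}-\kappa\|\Psi\|^2BB^{\rm T}P\big)\tilde e\,ds+B\big(f_j(\varphi(t))-z(t)\big)\\&+(I-BB^\dagger)\big(w(t)-w(t_j)\big).\end{aligned}$$
If $\|\Psi\|\le M$, Gronwall's inequality yields $\max_{I_j}\|\tilde e\|\le C(\bar\ell_j+\nu_j)$. Also $\bar\ell_j\le2hM+C\nu_j$ by (9). This proves (11), the bound on $E_0$, and boundedness when $\Psi$ is globally bounded.

On $I_j$ we have $\|\theta(t)-\theta(t_{j+1})\|\le2\Delta_j$. Together with (5) and (9), this proves (12).

Now let $w$ be Lipschitz, with no bound on $\Psi$ assumed. Put $V=\tilde e^{\rm T}P\tilde e$ and $s=\|\Psi\|\,\|B^{\rm T}P\tilde e\|$. Since $\|u_{ad}-\theta^{\rm T}\Psi\|\le2\sqrt m\|\Psi\|$,
$$\dot V\le-\tilde e^{\rm T}Q\tilde e+4\sqrt m\,s-2\kappa s^2+2\tilde e^{\rm T}P\dot w\le-\tilde e^{\rm T}Q\tilde e+2m/\kappa+2\tilde e^{\rm T}P\dot w .$$
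Thus $\tilde e$ has a common bound on all windows. Boundedness of $e,x,\Psi,u$ follows, and so does global existence.

For statement 3), fix an interval of length $T$. Take a unit vector $v$ in the span of the $p-k$ leading eigenvectors of the Gramian of $\Psi$ on that interval. Then $(v^{\rm T}\Psi)^2\ge\alpha/(2T)$ on a set of measure at least $\alpha/(2M^2)$.

The discontinuities and sampling instants cut the interval into a bounded number of pieces, so this set meets a piece whose length is bounded below. By the Lipschitz property, $v^{\rm T}\dot\varphi=v^{\rm T}\Psi$ has constant sign and is bounded away from zero on a subinterval of fixed length of that piece. Hence $\int(v^{\rm T}\varphi)^2$ has a uniform positive lower bound. The Courant–Fischer principle completes the proof. ∎

***Proof of Proposition 2.*** Each $W_j$ is 1-Lipschitz. Put
$$G_\xi(\vartheta)=W_j(\vartheta)-\xi^{\rm T}(\vartheta-\zeta),\qquad F_j(\xi)=\min_{\mathbb B}G_\xi .$$
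The function $F_j$ is concave, hence differentiable almost everywhere. At its points of differentiability the minimizer is unique and equals $\zeta-\nabla F_j(\xi)$. Thus (14) is well defined, and $\hat f_j\in\mathcal F$ by Fact I.

For $\xi\in\mathbb B$ we have $\|\vartheta-\vartheta'\|\ge\xi^{\rm T}(\vartheta-\vartheta')$. Therefore $F_{j_0}(\xi)=0$ and
$$F_{j+1}(\xi)=\inf_{\vartheta\in\mathbb B}\big\{G_\xi(\vartheta)+\eta_j\omega_\delta(\ell_j(\vartheta))\big\}\ge F_j(\xi).\tag{A1}$$

Let $b=\ell_j(\hat f_j)$, and let $t$ attain this loss. Multiply $(\varphi(t),z(t))$ by the sign of $\hat f_j(\varphi(t))-z(t)$, and denote the result by $(v,z_0)$. By Fact I, the set
$$\mathcal X=\{\xi\in\mathbb B:\ v^{\rm T}\vartheta_j(\xi)\ge z_0+b\}$$
has probability at least $1/2$.

Take $\xi\in\mathcal X$ such that $\xi'=\xi+\eta_jv\in\mathbb B$. Since $\vartheta_j(\xi)$ minimizes $G_\xi$, every $\vartheta\in\mathbb B$ satisfies
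$$G_{\xi'}(\vartheta)-G_{\xi'}(\vartheta_j(\xi))\ge\eta_jv^{\rm T}(\vartheta_j(\xi)-\vartheta)\ge\eta_j(b-\ell_j(\vartheta)).$$
Both values of $G_{\xi'}$ are at least $F_j(\xi')$, so
$$G_{\xi'}(\vartheta)\ge F_j(\xi')+\eta_j(b-\ell_j(\vartheta))_+ .$$

For all $s\ge0$ we have $(b-s)_++\omega_\delta(s)\ge\frac12\omega_{2\delta}(b)$. Indeed, only $b>2\delta$ needs checking. Then the left side is at least $b/2$ if $s\le\delta$, and at least $\min\{b,\varepsilon\}$ otherwise. Hence (A1) gives
$$F_{j+1}(\xi')-F_j(\xi')\ge\tfrac12\eta_j\omega_{2\delta}(b).\tag{A2}$$

Let $V_p$ be the volume of $\mathbb B$. Then
$$V_p/V_{p-1}=\int_{-1}^1(1-s^2)^{(p-1)/2}ds\ge p^{-1/2},$$
because the integrand is at least $1/2$ for $|s|\le p^{-1/2}$. Each chord parallel to $v$ loses length at most $\eta_j\|v\|$ under the shift. So the fraction of $\mathbb B$ shifted outside $\mathbb B$ is at most $\eta_j\|v\|\sqrt p\le1/4$.

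Consequently, (A2) holds on a set of $\xi'$ of probability at least $1/4$. With (A1), this gives
$$\mathbb EF_{j+1}-\mathbb EF_j\ge\tfrac18\eta_j\omega_{2\delta}(\ell_j(\hat f_j)).\tag{A3}$$

On the other hand, $\mathbb E\xi=0$, and (13) can be evaluated along the sequence $\theta_j$:
$$\mathbb EF_{j_1+1}\le W_{j_1+1}(\theta_{j_1})\le\|\theta_{j_0}-\zeta\|+\sum_{j=j_0+1}^{j_1}\Delta_j+\sum_{j=j_0}^{j_1}\eta_j\omega_\delta(\sigma_j).$$
Summing (A3) and using $(4\mu\sqrt p)^{-1}\le\eta_j\le(4\sqrt p)^{-1}$ proves (15). ∎

***Proof of Proposition 3.*** Maxima and minima preserve the Lipschitz constant, and every $f^{(i)}$ vanishes at zero. The sequence (16) converges uniformly, so $f_j\in\mathcal F$.

Suppose that scales $0,\dots,i$ do not fail. At every observed pair $(\varphi,z)$ we then have $|\bar f^{(i')}(\varphi)-z|\le2^{-i'}$ for $i'\le i$. Consecutive medians differ there by at most $3\cdot2^{-i'}$, so induction gives $f^{(i)}(\varphi)=\bar f^{(i)}(\varphi)$. The later corrections total at most $3\cdot2^{-i}$, whence $\ell_j(f_j)\le4\cdot2^{-i}$.

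Thus the loss is zero if no scale fails. If the first failing scale is $i\ge1$, the loss is at most $8\cdot2^{-i}$.

An update preserves the total weight, which is at most one. It multiplies the voting weight of a wrong expert by at least $2/3$, and every other voting weight by at least $4/3$. Let $n_s$ count the updates up to window $J$ that involve $\pi_{a,s}$, and let $n_s^-$ count those in which $a$ is wrong. Then
$$2^{-s-1}\pi_a\,(4/3)^{n_s-n_s^-}(2/3)^{n_s^-}\le1,$$
and therefore
$$n_s\le4(n_s^-+L_a+s+1).\tag{A4}$$

In a window counted by $n_s$, we have $\min\{\ell_j(f_j),\varepsilon\}\le8\cdot2^{-s}\varepsilon$. In a window counted by $n_s^-$, we have $\min\{\ell_j(f_j^a),\varepsilon\}\ge2^{-s}\varepsilon$. Each window is counted for at most one $s$. Multiplying (A4) by $8\cdot2^{-s}\varepsilon$ and summing proves (17) for $\delta=0$.

An active window with $\ell_j(f_j)>4\varepsilon$ must be counted by $n_0$. A window counted by $n_0^-$ has $\ell_j(f_j^a)>\varepsilon$. So (A4) with $s=0$ proves (17) for $\delta=\varepsilon/2$. ∎

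***Proof of Theorem 1.*** Fix a channel, a horizon $J$, a level $\varepsilon=2^{1-l}$ and $\delta\in\{0,\varepsilon/2\}$. Put
$$\gamma_j=\omega_\delta(\sigma_j)/\varepsilon,\qquad\Gamma=\sum_{j\le J}\gamma_j,\qquad\mathcal H=\sum_{j\le J}p\ln(1+\Delta_j/r).$$
Since $r=\varepsilon\sqrt p$, we have $\mathcal H=\sum_{j\le J}H(\Delta_j/\varepsilon)$. The first two steps prove
$$\sum_{j\le J}\beta_j\le C(\mathcal H+\Gamma).\tag{A5}$$
Propositions 2 and 3 hold for arbitrary data. The expert used for comparison may therefore be chosen after the whole closed-loop trajectory is known.

**Step 1. An estimate over epochs.** We have $\ln(1/\lambda(i))\le2\ln(2i)$ and $l\le1/\varepsilon$. Hence (18) gives
$$L_a\le2\ln(1/\varepsilon)+2\ln S+2\ln\tau+2\sum_q\ln\rho_q+4N+7,\tag{A6}$$
where logarithms of infinite entries are omitted.

For finite $S$, let $N$ be the number of epochs completed by the end of window $J$. Each of them has at least $S$ windows, and its sum of $\beta_j$ lies in $[S,S+1)$. Thus
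$$\sum_{j\le J}\beta_j\le2S(N+1).\tag{A7}$$
It suffices to bound $N$, so assume $N\ge1$.

Let $D_q$ and $\Gamma_q$ be the sums of $\Delta_j$ and $\gamma_j$ over epoch $q$. Call the epoch *good* if $D_q\le r$ and $\Gamma_q\le p$. Let $\zeta_q$ be a net point within distance $r$ of $\theta_j$ for the last window $j$ of the epoch.

Consider an expert that is active exactly on a set $\mathcal Q$ of good epochs, with centers $\zeta_q$. In each of these epochs, the bracket in (15) is at most $r+2D_q\le3r$. The right side of (15) is thus at most $104\mu p\varepsilon$, and (17) gives
$$S\,\#\mathcal Q\le3328\,\mu pN+64(L_a+2).\tag{A8}$$

For $q\in\mathcal Q$, let $D_q'$ be the sum of $\Delta_j$ over the windows after the preceding active epoch, up to the end of epoch $q$. For the first active epoch, this sum starts at $j=0$. These ranges of windows are disjoint. By (12), the distance from $\zeta_q$ to the previously used center is at most $2r+D_q'$.

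**Step 2. Choice of the expert.** Suppose first that $r\ge1$. Take $S=\tau=\infty$ and $N=\rho_1=1$. Then (15), (17), (A6) and $\Delta_0=1$ give
$$\sum_{j\le J}\beta_j\le C\Big(p\sum_{j\le J}\Delta_j/r+\Gamma\Big).$$
Since $\Delta_j/r\le2$, we have $\Delta_j/r\le2\ln(1+\Delta_j/r)$, and (A5) follows.

Now let $r<1$. Take $\tau=\infty$ and $S=S_0p$, where the integer $S_0$ is chosen below. Let $\mathcal Q$ consist of all good epochs. Choose $\rho_q$ to select $\zeta_q$ for $q\in\mathcal Q$, and set $\rho_q=\infty$ otherwise. By (3), $\rho_q\le(5+2D_q'/r)^p$ on $\mathcal Q$. Subadditivity of $\ln(1+s)$ yields
$$\sum_{q\in\mathcal Q}\ln\rho_q\le pN\ln5+\mathcal H .$$
By (A6) and (A8), there is an absolute constant $C_1$ such that
$$S\,\#\mathcal Q\le C_1\big(\mu pN+\mathcal H+\ln(S/\varepsilon)\big).$$

An epoch that is not good contributes at least $p\ln2$ to $\mathcal H$ or at least $p$ to $\Gamma$. Hence
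$$S(N-\#\mathcal Q)\le S_0(\mathcal H/\ln2+\Gamma).$$
Choose $S_0=\lceil2C_1\mu\rceil$ and add the last two inequalities. The term $C_1\mu pN$ is at most $SN/2$, so
$$SN\le C\big(\mathcal H+\Gamma+\ln(S/\varepsilon)\big).$$

Bernoulli's inequality gives $H(s)\ge\ln(1+s)$. Since $\Delta_0=1$ and $r<1$, it follows that $\mathcal H\ge\ln(1/\varepsilon)$ and $\mathcal H\ge p\ln2$. Thus $S+\ln(S/\varepsilon)\le C\mathcal H$, and (A7) proves (A5).

**Step 3. Return to the tracking error.** Let now $\varepsilon\in(0,1]$ be arbitrary. We use only that $H$ is increasing and $H(s)\ge\ln2\cdot\min\{1,s\}$. In particular, the window $j=0$ is absorbed by the term $H(\Delta_0/\varepsilon)$ in both (6) and (7).

To prove (6), apply (A5) with $\delta=0$ and the dyadic level $\varepsilon'\in[\varepsilon,2\varepsilon)$. By (12),
$$\min\{\sigma_j,\varepsilon'\}\le C\big(\varepsilon H(\Delta_j/\varepsilon)+\min\{\nu_j,\varepsilon\}\big).$$
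Summation over the channels and the first inequality of (11) give (6).

To prove (7), let $C_2\ge1$ be the constant in (12). If $2C_2\varepsilon>1$, the second inequality of (11) gives $E_j\le C\varepsilon$ whenever $\nu_j,\nu_{j-1}\le\varepsilon$, which suffices.

Otherwise, apply (A5) with the dyadic level $\varepsilon'\in[2C_2\varepsilon,4C_2\varepsilon)$ and $\delta=\varepsilon'/2$. Then $\beta_j$ is the indicator of $\ell_j(f_j)>4\varepsilon'$. Moreover, $\gamma_j\le1$, and $\gamma_j=0$ unless $\Delta_j>\varepsilon$ or $\nu_j>\varepsilon$. Summation over the channels and (11) give (7). ∎

***Proof of Theorem 2.*** Keep the notation of the preceding proof, with $\varepsilon$ dyadic. Put $\tau=\lceil1+\mu(\sqrt p+2)\rceil$, and take an integer $S\ge T/h$ to be fixed below.

Call a completed epoch *quiet* if $D_q\le\varepsilon$ and $\Gamma_q<1$. A quiet epoch is good, and all its windows have $\sigma_j<\varepsilon$. Let $\mathcal Q$ consist of those $q\ge2$ for which epochs $q-1$ and $q$ are both quiet. Put
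$$Y=\Gamma+\sum_{j\le J}\min\{1,\Delta_j/\varepsilon\}\ge1,\qquad Z=k\sum_{j\le J}\ln(1+\Delta_j/\varepsilon)\ge\ln(1/\varepsilon).$$
At most $Y$ epochs are not quiet, so
$$N-\#\mathcal Q\le1+2Y\le3Y.\tag{A9}$$

For $q\in\mathcal Q$ and a window $j$ of epoch $q-1$,
$$\ell_j(\zeta_q)\le\sigma_j+\mu\|\zeta_q-\theta_j\|\le\varepsilon+\mu(r+2\varepsilon)\le\tau\varepsilon .$$
Thus $\zeta_q$ is a candidate, and some expert is active exactly on $\mathcal Q$ with these centers. We next bound its indices $\rho_q$.

Epoch $q-1$ contains an interval of length $T$. Let $\Pi$ be the orthogonal projector onto the span of the $k$ trailing eigenvectors of (1) on that interval, and put $\alpha_0=\sqrt{\alpha/T}$. If $\Pi v=0$, then $\sup|\varphi^{\rm T}v|\ge\alpha_0\|v\|$ on the interval. Any two candidates $\zeta,\zeta'$ satisfy $|\varphi^{\rm T}(\zeta-\zeta')|\le2\tau\varepsilon\le2\tau r$ there. Therefore
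$$\alpha_0\|(I-\Pi)(\zeta-\zeta')\|\le2\tau r+\mu\|\Pi(\zeta-\zeta')\|.\tag{A10}$$

The candidates within distance $2r+D_q'$ of the previous center project into a $k$-dimensional ball of that radius. This ball is covered by at most $(5+2D_q'/r)^k$ balls of radius $r$. By (A10), the candidates that project into one such small ball form a set of diameter at most
$$\big(2+2(\tau+\mu)/\alpha_0\big)r .$$
By (3), their number is bounded in terms of $p,\mu,\alpha_0$ only. Hence
$$\ln\rho_q\le c_0+k\ln(1+D_q'/\varepsilon),\qquad c_0=c_0(p,\mu,\alpha_0).$$
No relation between the projectors of different epochs has been used, which is why the nullspace may move freely.

Subadditivity, (A6) and (A8) now give
$$S\,\#\mathcal Q\le c_1(N+1)+128\ln S+256Z,$$
where $c_1$ depends only on $p,\mu,\alpha_0$. Fix $S=\lceil\max\{2c_1,T/h\}\rceil$. Adding $S$ times (A9) and absorbing $c_1N\le SN/2$ yields $SN\le512Z+cY$. By (A7), after enlarging $c$,
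$$\sum_{j\le J}\beta_j\le1024Z+cY .$$
Step 3 of the preceding proof applies with this inequality in place of (A5) and with $H$ from (19). ∎

***Proof of Corollary 1.*** The second inequality of (11) implies $E_j\le C(\min\{E_j,1\}+\nu_j+\nu_{j-1})$ for $j\ge1$. Apply (6) with $\varepsilon=1$. Since $H(s)\le\sqrt p\,s$ and $\sum_{j\le J}\Delta_j\le1+\operatorname{Var}\theta$, the bound on $E_0$ completes the proof of (20).

With $K$ jumps, at most $K+1$ of the $\Delta_j$ are nonzero, and each is at most $2$. For positive $\varepsilon\in[\bar\nu,1]$, Theorem 2 gives
$$\#\{j:E_j>C\varepsilon\}\le C(K+1)\big(k\ln(3/\varepsilon)+c\big).$$
Choose
$$\varepsilon=\max\Big\{\bar\nu,\ 4\exp\Big(c-\frac{i}{C(K+1)k}\Big)\Big\}.$$
If $\varepsilon\le1$, the count is less than $i$, so $E_i^*\le C\varepsilon$. If $\varepsilon>1$, the same conclusion follows from (11). This proves (22). The same argument based on Theorem 1, with $k$ replaced by $p$ and $c$ by $0$, proves (21). ∎

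***Proof of Theorem 3.*** Suppose that two inputs $y,y'$ in (23) coincide up to $t_j$ and differ by $2b$ at $t_{j+1}$. Then $2b\le(1+g)\max_{I_j}|x-x'|$, so one of the two runs has
$$E_j\ge b/(1+g).\tag{A11}$$

Call a window a *probe* of coordinate $i$ with amplitude $a\in(0,1]$ if
$$\theta^{\rm T}\varphi(t)=a\theta^{(i)}\chi(t)$$
on it, where $\chi$ is continuous and nondecreasing from $0$ to $1$.

Suppose that the past of $y$ is compatible with every value of $\theta^{(i)}$ in an interval with midpoint $\bar\theta$ and half-length $\varrho\ge R\varepsilon$. Probe this coordinate with $a=R\varepsilon/\varrho$. Consider the two subintervals of half-length $\varrho/R$ centered at $\bar\theta_\pm=\bar\theta\pm\varrho(1-1/R)$. For $\theta^{(i)}$ in either of them, put
$$w(t)-w(t_j)=a(\theta^{(i)}-\bar\theta_\pm)\chi(t).$$
Then $\nu_j\le\varepsilon$, and $y$ depends only on the sign chosen. The two resulting inputs differ by $2(R-1)\varepsilon$ at the end of the window. By (A11), one sign gives $E_j>\Lambda\varepsilon$. Keep that subinterval and repeat.

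An initial half-length $\varrho_0\ge\varepsilon$ thus yields $\lfloor\log_R(\varrho_0/\varepsilon)\rfloor$ such windows. The amplitudes do not depend on the signs, so the regressor is fixed in advance. Any point of the last interval, with $w$ defined as above, realizes the whole run.

*Statements 1) and 2).* Set the first $p-k$ coordinates of $\theta$ to zero. On the first half of each window, let $\Psi=2(\mathbf b_1+a\mathbf b_i)$ with $i>p-k$ and $a\in[0,1]$. On the second half, let $\Psi$ take the values $\mathbf b_2,\dots,\mathbf b_{p-k}$ for equal times, or vanish if $p-k=1$.

For $v\in\operatorname{span}\{\mathbf b_1,\dots,\mathbf b_{p-k}\}$, the signal $v^{\rm T}\varphi$ is 1-periodic and independent of the choices of $a$ and $i$. It vanishes identically only for $v=0$. Hence $\varphi\in\text{s-PE}(k)$ with the stated constants.

For 1), take $a=0$ except in window $J$, where $a=1$ and $i=p$. Apply (A11) to $\theta=\pm\mathbf b_p$. For 2), probe each of the last $k$ coordinates, starting from $[-k^{-1/2},k^{-1/2}]$.

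*Statement 3).* Put $\varrho_0=\max\{\Delta/\sqrt p,R\varepsilon\}$, so that the cube $[-\varrho_0,\varrho_0]^p$ lies in $\mathbb B$. Repeat the following cycle.

First keep $\Psi=0$ for $K_0=\lceil2\varrho_0\sqrt p/\Delta\rceil\le3\varrho_0\sqrt p/\Delta$ windows. During them, $\theta$ can reach any point of the cube unobserved, by $K_0$ jumps of size at most $\Delta$. Then probe all coordinates with $\Psi=a\mathbf b_i$. This produces $p\lfloor\log_R(\varrho_0/\varepsilon)\rfloor$ windows with $E_j>\Lambda\varepsilon$.

Let $s=\Delta/(\varepsilon\sqrt p)$. If $s<R$, the number of these windows divided by $K_0$ is at least $ps/(3R)$. If $s\ge R$, it is at least
$$\frac p3\lfloor\log_Rs\rfloor\ge\frac{p\ln(1+s)}{12\ln R}.$$
Both quantities are at least $p\ln(1+s)/(12R)$. Take $K$ to be any multiple of $K_0$.

*Statement 4).* This is the hypercube argument of [19]. Let $\Psi$ run cyclically through $\mathbf b_1,\dots,\mathbf b_p$, with one window for each vector. In every cycle, let $\theta$ be constant with coordinates $\pm p^{-1/2}$. By (A11), the signs can be chosen successively so that $E_j\ge1/((1+g)\sqrt p)$ in every window. After $N$ cycles, $J+1=Np$ and $1+\operatorname{Var}\theta\le2N$, which proves the claim. ∎
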